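# Generator Matching for Masked Discrete Flows Is Minimax Optimal with One Noise Draw per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete flow model learns the transition rate of a Markov chain from corrupted copies of the data. We study the generator matching estimator of Wan et al. (2025), in which each of $n$ sequences of length $D$ over $S$ symbols is corrupted once. For the masked source, an explicit time schedule and a ReLU class with tied weights, we prove that the expected KL error is at most $CS^D/n$ for every data distribution. The total variation error is therefore at most $C\sqrt{S^D/n}$. The constant is universal, and both rates are minimax optimal for $n\ge S^D$. No smoothness, boundedness or early stopping is needed. The schedule matters: in total variation, the linear schedule loses a factor of order $D^{1/2}$ and the cosine schedule a factor of order $D^{1/4}$. For the uniform source we obtain the minimax total variation rate up to factors logarithmic in $n$.

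## 1 Introduction

Discrete flow models (Campbell et al., 2024; Gat et al., 2024) generate sequences by running a continuous-time Markov chain (CTMC) with a learned rate. Wan et al. (2025) analyzed empirical risk minimization (ERM) for the generator matching loss (Holderrieth et al., 2025) over ReLU networks. Their Theorem 7 assumes that the oracle rate is $\beta$-Hölder and bounded away from zero. After tuning the early stopping time, it gives total variation error $\tilde O(n^{-\beta/(6\beta+2D+2)})$. This exponent is always below $1/6$.

Write $N=S^D$. The minimax total variation risk has order $\min\{1,\sqrt{N/n}\}$ (Han et al., 2015; Kamath et al., 2015). By Pinsker's inequality, the minimax KL risk is at least $cN/n$ for $n\ge N$.

Later work has approached these rates in two ways. With sampled corruptions, Li, Qiu and Yu (2026) obtain total variation error $\tilde O(N/\sqrt n)$ for data distributions bounded away from zero. With the corruption integrated out of the loss, Yoon and Chakraborty (2026) obtain the optimal total variation rate, and the optimal KL rate up to $\log n$. An integrated loss is minimized by the model of the empirical distribution, so classical bounds apply to it. This reduction is unavailable when each observation is corrupted once. In that setting the sampled noise can cost a factor $D$ in sample size (Proposition 3).

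Our contributions are the following.

1. For the masked source, ERM with one corruption per observation attains the minimax KL and total variation rates up to a universal constant (Theorem 2).
2. We determine the order of the loss incurred by the linear and cosine schedules. The lower bound holds for every regular model containing the oracle rates (Theorem 3).
3. We remove the assumptions of Wan et al. and improve their rate for the uniform source, and for their class of separately trained networks (Theorem 5).

All proofs are in the Appendix.

**Notation.** Let $[S]=\{1,\dots,S\}$. The vector $x^{d\to s}$ is $x$ with its $d$-th entry replaced by $s$. We use $H^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$, so that $\mathrm{TV}^2\le H^2\le\mathrm{KL}$. The letters $c,C$ denote positive universal constants whose values may change.

## 2 Theoretical Background on Discrete Flow-Based Models

Let $\mathcal S=[S]$ with $S\ge2$, and let $p$ be any distribution on $\mathcal S^D$. The source $p_0$ is either uniform or *masked*, meaning that it is concentrated at $(\mathsf m,\dots,\mathsf m)$ for an extra symbol $\mathsf m$. A schedule $\kappa$ is an increasing $C^1$ bijection of $[0,1]$. Put
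$$\lambda_t=\frac{\dot\kappa_t}{1-\kappa_t},\qquad v_t=D(1-\kappa_t).$$
The conditional path and its rate are
$$p_{t|1}(x|y)=\prod_{d=1}^D\big[(1-\kappa_t)p_0^d(x^d)+\kappa_t\mathbf 1\{x^d=y^d\}\big],\qquad u_t(x^{d\to s},x|y)=\lambda_t\mathbf 1\{y^d=s\},$$
where $s\in\mathcal S\setminus\{x^d\}$. No other jumps occur.

If $Y\sim q$ and $X\sim p_{t|1}(\cdot|Y)$, let $q_t$ be the law of $X$ and set
$$u^q_t(x^{d\to s},x)=\lambda_t\Pr(Y^d=s\mid X=x).$$
The CTMC with rate $u^q$, started from $p_0$, has marginals $q_t$ (Campbell et al., 2024, Proposition 3.1). The oracle rate is $u^p$, which we set to zero at states of probability zero.

**Training via Bregman divergence.** Fix $\tau\in[0,1/2]$ and let $T=1-\tau$. The data are $n$ independent copies of $Z=(t,X,Y)$, where $t\sim\mathcal U[0,T]$ and $Y\sim p$ are independent and $X\sim p_{t|1}(\cdot|Y)$. The loss is
$$\ell(u,Z)=T\sum_{z\ne X}\big[u_t(z,X)-u_t(z,X|Y)\log u_t(z,X)\big].$$
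Its empirical and population means are $\mathcal L_n(u)$ and $\mathcal L(u)$. Apart from the factor $T$, which does not affect the minimizer, $\mathcal L_n$ is the objective of Wan et al.

**Function class.** Our main class is
$$\{u^q:q\in\mathcal Q_\delta\},\qquad \mathcal Q_\delta=\{\text{distributions }q\text{ on }\mathcal S^D:\ \min_y q(y)\ge\delta\}.$$
For the masked source, let $B=B(x)$ be the set of sequences that agree with $x$ at its unmasked coordinates. Let $B_{d,s}=\{y\in B:y^d=s\}$. A masked coordinate $d$ jumps to $s$ at rate $\lambda_t\pi_q(s)$, where
$$\pi_q(s)=q(B_{d,s})/q(B).$$
This is a ReLU network of constant depth with normalized output. Indeed, coding $\mathsf m$ as $0$,
$$\mathbf 1\{x^d=s\}=(1-|x^d-s|)_+,\qquad \mathbf 1\{y\in B(x)\}=\Big(\sum_d\mathbf 1\{x^d\in\{0,y^d\}\}-D+1\Big)_+ .$$
The last linear layer has the $N$ trainable weights $q(y)$, shared by all outputs.

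**Exact sampling.** Let $\hat p_t$ be the marginal law of the learned chain. For $q\in\mathcal Q_\delta$, the chain can be run to $t=1$ even if training used $\tau>0$, and its terminal law is $q$. With the masked source, one reveals the coordinates in a uniformly random order (Ou et al., 2025). With the uniform source, the jump rates are at most $\dot\kappa_t/(S\delta)$, so uniformization applies on $[0,1]$.

## 3 Main Results

In Sections 3.1–3.4 the source is masked and $v_T\le1/4$. This includes $\tau=0$.

### 3.1 Additional Notations

Let $\mathcal M$ be the set of masked coordinates of $X$, and put
$$J=|\mathcal M|,\qquad W=T\lambda_tJ,\qquad W_j=W\mathbf 1\{J=j\}.$$
For $d\in\mathcal M$, define $g_q=\log(\pi_p(Y^d)/\pi_q(Y^d))$.

We write $\mathbb P_n$ for the sample mean, $\mathbb P$ for the mean over a fresh $Z$, and $\mathbb P^j$ for the latter conditioned on $J=j$. For functions of $(Z,d)$, all three also average over $d\in\mathcal M$. Thus
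$$\mathcal L_n(u^q)-\mathcal L_n(u^p)=\mathbb P_n[Wg_q].\tag{1}$$

The schedule enters through one number. We call $\Lambda\ge1$ *admissible* if
$$\int_0^\infty\sqrt{\Pr(W_j>w)}\,dw\le j\sqrt\Lambda\qquad\text{for all }j\in[D].\tag{2}$$
This condition involves only $\kappa$, $\tau$ and $D$.

### 3.2 Bound for KL Divergence

The next statement is a form of the known relation between masked and any-order autoregressive losses (Ou et al., 2025).

**Proposition 1.** *Let $q$ be positive, $k_j(q)=\mathbb P^jg_q\ge0$ and $\omega_j=\mathbb EW_j$. Then $3/4\le\omega_j\le1$, and*
$$\mathrm{KL}(p\|q)=\sum_{j=1}^Dk_j(q),\qquad \mathcal L(u^q)-\mathcal L(u^p)=\sum_{j=1}^D\omega_jk_j(q).$$

### 3.3 Error Analysis for the Masked Source

**Stochastic Error Bound.** The main step is an inequality that holds for every estimator in the class.

**Theorem 1 (Stochastic Error).** *Let $\Lambda$ be admissible, $0<\delta\le1/(2N)$ and $R=\Lambda/(n\delta)$. Every estimator $\hat q$ with values in $\mathcal Q_\delta$ satisfies*
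$$c\,\mathbb E\,\mathrm{KL}(p\|\hat q)\le\mathbb E\big[\mathcal L_n(u^{\hat q})-\mathcal L_n(u^p)\big]+C(\sqrt R+R)\big(\mathbb EH^2(p,\hat q)+N\delta\big).$$

A sample with $j$ masks evaluates $q$ only through sums of at least $S^{j-1}$ entries. We perturb $\sqrt q$ by Gaussian noise and show that these sums tolerate a variance growing geometrically in $j$. The errors from the $D$ masking levels are then summable uniformly in $D$. A separate coding argument handles large likelihood ratios.

**Approximation Error Bound.** The distribution $q^*=(1-N\delta)p+\delta$ belongs to $\mathcal Q_\delta$. For $N\delta\le1/2$, Proposition 1 gives
$$\mathcal L(u^{q^*})-\mathcal L(u^p)\le\mathrm{KL}(p\|q^*)\le-\log(1-N\delta)\le2N\delta.\tag{3}$$

**Choice of Schedule.**

**Proposition 2.** *The following values are admissible.*

- *(a) $\Lambda=C$ for $\kappa^\star_t=1-\dfrac{(1-t)^2}{1+Dt}$.*
- *(b) $\Lambda=C\sqrt D$ for the cosine schedule $\kappa_t=\sin^2(\pi t/2)$.*
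- *(c) $\Lambda=CD\log^2\frac1{D\tau}$ for the linear schedule $\kappa_t=t$ with $0<\tau\le\frac1{4D}$.*

*In (a) and (b), $\tau=0$ is allowed.*

**Overall Distribution Error.**

**Theorem 2 (Distribution Error).** *There is a universal constant $K$ with the following property. Let $\Lambda$ be admissible and $\delta=\min\{K\Lambda/n,1/(2N)\}$. Let $\hat q$ minimize $\mathcal L_n(u^q)$ over $\mathcal Q_\delta$ up to an error $\varepsilon_{\rm opt}\ge0$, so that $\hat p_1=\hat q$. Then, for all $n,S,D$ and $p$,*
$$\mathbb E\,\mathrm{KL}(p\|\hat p_1)\le C\Big(\frac{\Lambda S^D}{n}+\varepsilon_{\rm opt}\Big).$$
*In particular, ERM with the schedule $\kappa^\star$ and $\tau=0$ satisfies*
$$\sup_p\mathbb E\,\mathrm{KL}(p\|\hat p_1)\le C\,\frac{S^D}n,\qquad \sup_p\mathbb E\,\mathrm{TV}(p,\hat p_1)\le C\sqrt{\frac{S^D}n}.$$

**Remark 1 (Discussion on the Error Bounds).** Stopping the sampler at $T$ adds at most $v_T$ to the total variation error. Wan et al. use the linear schedule and stop both training and sampling at $1-\tau$. Under that protocol, for $n\ge N$, the choice $\tau=\sqrt{N/n}/(4D)$ gives
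$$\mathbb E\,\mathrm{TV}(p,\hat p_{1-\tau})\le C\sqrt{DN/n}\,\log(en/N).$$

### 3.4 Lower Bounds

Let $p$ be uniform. Consider a finite-dimensional model in which a masked coordinate $d$ jumps to $s$ at rate $\lambda_t\pi^\vartheta_t(s|x,d)$, where $\pi_t^\vartheta(\cdot|x,d)$ is a probability vector. Call the model *regular* if the following hold.

- The point $\vartheta=0$ is interior, and $\pi^0\equiv1/S$.
- Near $0$, $\log\pi^\vartheta$ has three continuous derivatives in $\vartheta$, bounded uniformly in $(t,x,d,s)$.
- The matrix $\mathcal I=\mathbb P[W\xi\xi^\top]$ is invertible, where $\xi=\nabla_\vartheta\log\pi_t^\vartheta(Y^d|X,d)|_{\vartheta=0}$.
- For $q$ near $p$, the rate $u^q$ has a parameter $\vartheta(q)$ that is differentiable in $q$, with $\vartheta(p)=0$.

Define
$$\Gamma=T\Big(1-\frac1S\Big)\int_0^T\lambda_t^2\,v_t\Big(\kappa_t+\frac{1-\kappa_t}S\Big)^{D-1}dt.$$

**Theorem 3 (Dependence on the Schedule).** *Fix $S,D,\kappa,\tau$ with $\Gamma<\infty$, and let $p$ be uniform. In a regular model, let $\hat\vartheta$ be consistent and a stationary point of $\mathcal L_n$ with probability tending to one. Then*
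$$\liminf_{n\to\infty}\sqrt n\;\mathbb E\,\mathrm{TV}(p_T,\hat p_T)\ge\sqrt{\frac{\Gamma N}{2\pi}},\qquad \Gamma\ge\frac c{|\{t:1/4\le v_t\le1/2\}|},$$
*where $|\cdot|$ denotes length. For the exact minimizer in Theorem 2, the same lower bound holds for $\mathrm{TV}(p,\hat p_1)$.*

Thus $\Gamma\ge cD$ for the linear schedule and $\Gamma\ge c\sqrt D$ for the cosine schedule. For large $n$, the worst-case total variation error of our estimator has the following exact orders.

| Schedule | $\tau$ | Order of the error |
|---|---|---|
| linear | $1/(4D)$ | $D^{1/2}\sqrt{N/n}$ |
| cosine | $0$ | $D^{1/4}\sqrt{N/n}$ |
| $\kappa^\star$ | $0$ | $\sqrt{N/n}$ |

For any schedule chosen independently of $D$, Theorem 3 gives $\Gamma\to\infty$ as $D\to\infty$. An optimal schedule must spend a constant fraction of time where only $O(1)$ tokens are masked.

Theorem 2 also cannot follow from a bound that uses only the size of the class.

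**Proposition 3.** *Let $S>D$ be a prime power and let $1\le V\le S/2$ be an integer. For every $\kappa,\tau,n$ there is a set $\mathcal Q$ of $2^V$ distributions such that ERM over $\{u^q:q\in\mathcal Q\}$, with a fixed tie-breaking rule, satisfies*
$$\max_{p\in\mathcal Q}\mathbb E\,\mathrm{TV}(p,\hat q)\ge c\min\{1,\sqrt{DV/n}\}.$$

### 3.5 Error Analysis for Both Sources and General Classes

Now let the source be masked or uniform, let $\tau>0$, and put $M_\tau=\sup_{t\le T}\lambda_t$. For an interval $I\subseteq[0,T]$, let $\mathcal L_n^I$ and $\mathcal L^I$ be the risks for the loss $\ell\,\mathbf 1\{t\in I\}$. Define
$$\mathcal E_I(u)=\int_I\sum_xp_t(x)\sum_{z\ne x}\Big(\sqrt{u_t(z,x)}-\sqrt{u^p_t(z,x)}\Big)^2dt.$$

**Theorem 4 (Oracle Inequality).** *Let $\mathcal G$ be a class of rates on $I$ with total exit rates at most $\mathsf B$, where $\mathsf B\ge D\sup_I\lambda_t$. Let $\eta\in(0,1]$. Suppose that $\mathcal G$ has a subset of size $\mathcal N$ such that every $u\in\mathcal G$ has all its jump rates within a factor $e^{\pm\eta}$ of those of one member of the subset. Then a minimizer $\hat u$ of $\mathcal L^I_n$ over $\mathcal G$ satisfies*
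$$\mathbb E\,\mathcal E_I(\hat u)\le C\inf_{u\in\mathcal G}\big[\mathcal L^I(u)-\mathcal L^I(u^p)\big]+C\mathsf B\Big(\eta+\frac{\log\mathcal N}n\Big).$$

**Theorem 5 (Distribution Error for Both Sources).** *Let $n\ge2N$ and let $p$ be arbitrary.*

*(a) If $v_T\le1/4$, ERM over $\{u^q:q\in\mathcal Q_{1/n}\}$ satisfies*
$$\mathbb E\,\mathrm{TV}(p,\hat p_1)\le C\sqrt{DM_\tau N\log(en/N)/n}.$$
*The schedule $\kappa_t=1-(1-t)^{\log_2(4D)}$ with $\tau=1/2$ has $v_T=1/4$ and $M_\tau=2\log_2(4D)$.*

*(b) Let $\kappa_t=t$. There is a ReLU architecture with at most $N\log^C(n/\tau)$ weights for which the following holds. Use one network for each pair $(d,s)$, train all weights in $[-(n/\tau)^C,(n/\tau)^C]$, and clip the outputs to $[1/n,1/\tau]$. Then ERM satisfies*
$$\mathbb E\,\mathrm{TV}(p,\hat p_{1-\tau})\le CS\sqrt{N/(n\tau)}\,\log^C(n/\tau)+D\tau.$$

*(c) If separate networks of this kind are used on each interval $[1-2^{1-k},1-2^{-k})$, a suitable $\tau$ gives*
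$$\mathbb E\,\mathrm{TV}(p,\hat p_{1-\tau})\le CS\sqrt{N/n}\,\log^Cn.$$

**Remark 2 (Relation to Existing Works).** Part (b) keeps the loss, schedule, sampler and coordinate-wise class structure of Theorems 5 and 7 of Wan et al. It drops both of their assumptions and raises the exponent of $n$ to $1/3$. Parts (a) and (c) raise it to $1/2$. Since $D\le\log_2n$, part (a) with the stated schedule is minimax optimal up to logarithms of $n$. Compared with Li, Qiu and Yu (2026), it replaces $N$ by $\sqrt N$ and needs no lower bound on $p$. For the masked source, Theorem 2 removes all remaining factors.

## 4 Related Works

**Error Analysis of Discrete Flows.** Wan et al. (2025) introduced the statistical problem studied here. Su et al. (2025) treat a squared loss with transformers. Li, Qiu and Yu (2026) fit a posterior by cross-entropy separately at each time, and also account for time discretization.

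**Statistical Theory of Discrete Diffusion.** Cho and Wu (2026) obtain KL error $\tilde O(N/n)$ with an explicit score estimator. The KL bound of Yoon and Chakraborty (2026) is $O(N\log n/n)$ over all distributions. Theorem 2 has no logarithm and uses only one corruption per observation. Their bounds, like those of Blunda et al. (2026), also improve for sparse distributions, which ours do not. Kumar and Deb (2026) and Wu and Cai (2026) exploit graphical or latent structure.

**Masking and Statistical Efficiency.** Li et al. (2024) study the asymptotic variance of masked pseudolikelihood estimators, and Theorem 3 is a calculation of that type. Huang and Mirzasoleiman (2026) optimize masking rates for learning parities. Chen et al. (2025) and Chen and Wang (2026) use codes that concentrate information near one masking level to prove sampling lower bounds. Proposition 3 applies the same idea to training, using Shamir's (1979) construction.

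**Techniques.** Gaussian smoothing in PAC-Bayesian bounds follows Audibert and Catoni (2011). The exponential inequalities for likelihood ratios and the coding bound follow Barron and Cover (1991) and Zhang (2006). Mixing a candidate density with the truth to bound the log-ratio is a standard device (Birgé and Massart, 1993). The integral in (2) is the $L_{2,1}$ norm from multiplier inequalities (van der Vaart and Wellner, 1996, Section 2.9).

## 5 Conclusion and Future Works

With a suitable schedule, one corruption per observation is enough for masked generator matching to attain the minimax KL and total variation rates. Whether the uniform source attains the total variation rate with a universal constant remains open.

**Limitations.** Theorem 2 uses fixed hidden layers and tied output weights. For networks with all weights trained, we prove only Theorem 5. Theorem 3 is asymptotic in $n$. We do not analyze the computational cost of ERM, and we have not optimized the constants.

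# Appendix

Appendix A collects general lemmas. Appendix B proves the upper bounds for the masked source, Appendix C the lower bounds, and Appendix D the results for both sources.

## A Some Useful Lemmas

**Lemma 1 (PAC-Bayesian Inequality).** *Let $(f_\theta)$ be a fixed family of functions of $Z$, let $\mu$ be a fixed law of $\theta$, and let $\hat\nu$ be a data-dependent law. Then*
$$\mathbb E\int\big[\mathbb P_nf_\theta-\log\mathbb Pe^{f_\theta}\big]\hat\nu(d\theta)\le\frac{\mathbb E\,\mathrm{KL}(\hat\nu\|\mu)}n .$$
*The same holds for functions of $(Z,d)$, taken to be zero when $J=0$.*

*Proof.* Call the bracket $\Delta_\theta$. The Donsker–Varadhan inequality gives
$$n\int\Delta_\theta\,d\hat\nu\le\mathrm{KL}(\hat\nu\|\mu)+\log\int e^{n\Delta_\theta}d\mu.$$
By independence $\mathbb Ee^{n\Delta_\theta}\le1$, so the last term has nonpositive expectation. For functions of $(Z,d)$, first apply convexity of the exponential to the average over $d$. ∎

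**Lemma 2 (Gaussian Perturbation).** *Let $q$ be positive and $\theta\sim\nu_{q,\sigma}:=\mathrm{Normal}(\sqrt q,\sigma I_N)$. For nonempty $B\subseteq\mathcal S^D$, put $\epsilon=\sigma\sqrt{|B|}$ and*
$$F_B=\Big(\sum_{y\in B}(\theta_y^2-\sigma)\Big)_++80\epsilon .$$
*Then*
$$\mathbb E_\theta\log F_B\ge\log q(B),\qquad \mathbb E_\theta F_B\le q(B)+83\epsilon,\qquad \mathbb E_\theta\big(\sqrt{F_B}-\sqrt{q(B)}\big)^2\le83\epsilon.$$

*Proof.* Let $G$ be the sum inside the positive part and let $m=q(B)$. Then $\mathbb EG=m$ and
$$\operatorname{Var}G=4\sigma m+2\sigma^2|B|\le4\epsilon m+2\epsilon^2.$$
If $m\ge\epsilon$, use $G_-\le(G-m)^2/(4m)$. Otherwise use $G_-\le|G-m|$. In both cases $\mathbb EG_-\le3\epsilon$, which proves the second claim.

Put $b=m+80\epsilon$ and $x=F_B/b$. We have $\mathbb Ex\ge1$, $x\ge x_0:=80\epsilon/b$ and $|x-1|\le|G-m|/b$. Hence $\mathbb E(x-1)^2\le4\epsilon/b$.

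Every Gaussian polynomial $\chi$ of degree at most two satisfies $\mathbb E\chi^4\le81(\mathbb E\chi^2)^2$ (Janson, 1997, Theorem 5.10). Applying this to $G-m$ gives $\mathbb E(x-1)^4\le1296\epsilon^2/b^2$. Considering $x\ge1/2$ and $x<1/2$ separately,
$$\log x\ge(x-1)-\frac{(x-1)^2}x\ge(x-1)-2(x-1)^2-\frac{4(x-1)^4}{x_0}.$$
Thus $\mathbb E\log x\ge-73\epsilon/b$. Since $\log(b/m)\ge1-m/b=80\epsilon/b$, the first claim follows.

Finally, Jensen's inequality and the first claim give $\mathbb E\sqrt{F_B}\ge\sqrt m$. Expanding the square gives the third claim. ∎

**Lemma 3 (Truncated Log-Ratio).** *Let $L\ge2$ and $\alpha=e^{-L}$, and define*
$$\phi(g)=-\log\big(\alpha+(1-\alpha)e^{-g}\big),\qquad \psi(g)=g-\frac{\phi(g)}{1-\alpha}.$$
*Let $\pi_0,\pi,\pi'$ be probability vectors, the last two positive. Write $E_0$ for the mean under $\pi_0$, $g=\log(\pi_0/\pi)$ and $\tilde k(\pi)=E_0\phi(g)$. Then $\tilde k(\pi)\ge0$, and:*

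1. *$\phi$ is increasing, concave and 1-Lipschitz, and $\psi(g)\ge(g-2L)_+$.*
2. *$E_0e^{-\eta\phi(g)}\le1-\eta\tilde k(\pi)/2$ for $\eta=1/(L+2)$.*
3. *$\tilde k(\pi)\le2\tilde k(\pi')+16H^2(\pi,\pi')/\alpha$.*
4. *$\mathrm{KL}(\pi_0\|\pi)\le196\,\tilde k(\pi)+E_0(g-7L)_+$.*

*Proof.* Let $a=\alpha\pi_0+(1-\alpha)\pi$ and $\Phi(x)=e^{-x}-1+x$. The ratio $\Phi(x)/x^2$ is decreasing, and
$$\mathrm{KL}(\pi_0\|\pi)=E_0\Phi(g)+\pi(\pi_0=0),\qquad \tilde k(\pi)=\mathrm{KL}(\pi_0\|a)=E_0\Phi(\phi(g))+(1-\alpha)\pi(\pi_0=0).\tag{4}$$

*Part 1.* The derivative $\phi'$ is decreasing with values in $(0,1)$. Also $\phi(0)=0$, $\phi'(0)=1-\alpha$ and $\phi\le L$. These facts give $\psi\ge0$ and $\psi(g)\ge g-2L$.

*Part 2.* For $x\le0$ we have $\Phi(\eta x)\le\eta^2\Phi(x)$. For $0\le x\le L$ we have $\Phi(\eta x)\le\eta^2x^2/2$ and $\Phi(x)\ge x^2/(2+x)$. In both cases $\Phi(\eta x)\le\eta\Phi(x)/2$. Substitute $x=\phi(g)$ in $e^{-\eta x}=1-\eta x+\Phi(\eta x)$ and use (4).

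*Part 3.* Let $b=\alpha\pi_0+(1-\alpha)\pi'$. Use $\log x\le2(\sqrt x-1)$, $\sum\sqrt a(\sqrt b-\sqrt a)\le0$ and $\pi_0\le a/\alpha$ to obtain
$$\tilde k(\pi)-\tilde k(\pi')\le2\sum\frac{\pi_0-a}{\sqrt a}(\sqrt b-\sqrt a)\le\frac4{\sqrt\alpha}H(\pi_0,a)H(a,b)\le\frac12\tilde k(\pi)+\frac8\alpha H^2(\pi,\pi').$$

*Part 4.* Suppose $g\le0$. The function $(r-\log(1+r))/r^2$ decreases for $r>0$. Evaluating it at $r=e^{-g}-1$ and at $(1-\alpha)r$ gives $\Phi(\phi(g))\ge(1-\alpha)^2\Phi(g)$.

Suppose $g\ge0$. Concavity and $\phi(L)\ge L/2$ give $\min(g,7L)\le14\phi(g)$. Hence $\Phi(g)\le196\Phi(\phi(g))+(g-7L)_+$. Now apply (4). ∎

**Lemma 4 (Distances between Chains).** *Let $\tau>0$, and let $p^u_T$ be the law at time $T$ generated by a bounded rate $u$. Then $H^2(p_T,p_T^u)\le8\mathcal E_{[0,T]}(u)$. If $\kappa_t=t$, then for every partition of $[0,T]$ into intervals $I$,*
$$\mathrm{TV}(p_T,p^u_T)\le\sum_I\Big(2\sqrt{D|I|\,\mathcal E_I(u)}+\mathcal E_I(u)\Big).$$

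The first bound is of a classical type (Jacod and Shiryaev, 2003, Chapter V).

*Proof.* Let $P,Q$ be the path laws for $u^p,u$. Let $\rho_t$ be the density, up to time $t$, of the part of $Q$ that is absolutely continuous with respect to $P$. At a jump it is multiplied by $r=u/u^p$. Between jumps, $\dot\rho=-\rho\sum_{z\ne x}(u-u^p)$. Under $P$, the drift of $1/(1+\rho_t)$ is therefore
$$\sum_{z:\,u^p>0}u^p\frac{\rho^2(r-1)^2}{(1+\rho)^2(1+\rho r)}+\frac\rho{(1+\rho)^2}\sum_{z:\,u^p=0}u\le2\sum_z(\sqrt u-\sqrt{u^p})^2,$$
where all sums are over $z\neq x$. We used that the first fraction is at most $(r-1)^2/(1+r)\le2(\sqrt r-1)^2$. It follows that
$$H^2(p_T,p_T^u)\le\int\frac{(dP-dQ)^2}{dP+dQ}=4\Big(\mathbb E_P\frac1{1+\rho_T}-\frac12\Big)\le8\mathcal E_{[0,T]}(u).$$

For the second claim, Duhamel's formula gives
$$\mathrm{TV}(p_T,p_T^u)\le\int_0^T\sum_xp_t(x)\sum_{z\ne x}|u-u^p|\,dt.$$
Use $|u-u^p|\le2\sqrt{u^p}\,|\sqrt u-\sqrt{u^p}|+(\sqrt u-\sqrt{u^p})^2$. Then apply Cauchy–Schwarz on each interval, noting that the mean exit rate of $u^p$ is at most $\lambda_tv_t=D$. ∎

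## B Proof of Main Results in Sections 3.2 and 3.3

The pair $(t,\mathcal M)$ is independent of $Y$. Given $(t,J)$, the set $\mathcal M$ is uniform among sets of size $J$. We use these facts throughout.

### B.1 Proof of Propositions 1 and 2

Reveal the coordinates of $Y$ in a uniformly random order. When $j$ coordinates remain hidden, the next conditional log-ratio has mean $k_j(q)$. These log-ratios sum to $\log(p(Y)/q(Y))$, which proves the first identity of Proposition 1. The second follows from (1).

For a nonnegative function $h$, the substitution $v=v_t$ gives
$$\mathbb E[W_jh(v_t)]=\int_{v_T}^Dh(v)f_j(v)\,dv,\qquad f_j(v)=\binom{D-1}{j-1}\Big(\frac vD\Big)^{j-1}\Big(1-\frac vD\Big)^{D-j}.\tag{5}$$
Here $f_j\le1$ is the density of $D$ times a $\mathrm{Beta}(j,D-j+1)$ variable. Hence $1-v_T\le\omega_j\le1$, which completes Proposition 1. We also have $\int v^2f_j\le2j^2$ and $\int v^{-3/4}f_j\le5$.

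Suppose that $\lambda_t\le\Lambda_0(v_t+v_t^{-1/2})$. By (5), $\mathbb EW_j^{5/2}\le b^{3/2}$ with $b=Cj^2\Lambda_0$. Markov's inequality gives
$$\Pr(W_j>w)\le\min\{w^{-1},\,b^{3/2}w^{-5/2}\}.$$
The integral in (2) is then at most $6\sqrt b$, so $\Lambda=C\Lambda_0$ is admissible.

(a) Here $\lambda_t=2/(1-t)+D/(1+Dt)$. For $t\le1/2$ we have $v_t\ge1/6$ and $\lambda_t\le4+4v_t\le28v_t$. For $t\ge1/2$ we have $v_t\le2(1-t)^2$ and $\lambda_t\le3/(1-t)\le5v_t^{-1/2}$. Take $\Lambda_0=28$.

(b) Here $\lambda_t=\pi\sqrt{\kappa_t/(1-\kappa_t)}\le\pi\sqrt D\,v_t^{-1/2}$.

(c) Here $W_j\le jD/v_t\le j/\tau$. By (5), $\Pr(W_j>w)\le w^{-1}\min\{1,jD/w\}$. The integral in (2) is therefore at most $\sqrt{jD}\,\big(2+\log\frac1{D\tau}\big)$. ∎

### B.2 Proof of Theorem 1

Put $\mathsf h=\mathbb EH^2(p,\hat q)$ and $\Delta=\mathsf h+N\delta$. Fix $j\in[D]$ and an integer $L\ge2$, and take $\alpha,\phi,\psi$ from Lemma 3. Let
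$$\tilde k_j(q)=\mathbb P^j\phi(g_q),\qquad \gamma=S^{-(j-1)/2}.$$
We treat the two terms of $g=\phi(g)/(1-\alpha)+\psi(g)$ separately.

**Lemma 5 (Truncated Part).** *Let $A\subseteq\{J=j\}$ be an event determined by $(t,J)$, with probability $a$. Then*
$$\frac a4\,\mathbb E\tilde k_j(\hat q)\le\mathbb E\,\mathbb P_n[\mathbf 1_A\phi(g_{\hat q})]+\frac C\alpha\sqrt{\frac{a\gamma}{n\delta}}\;\Delta.$$

*Proof.* We may assume $a>0$. Fix $\sigma>0$ and put $r=\sigma\gamma S^j$. The cell $B=B(X)$ has $S^j$ elements. For each $B_{d,s}$, the number $\epsilon$ of Lemma 2 equals $r/S$.

**Step 1. Perturbing the posterior.** Define
$$\pi_\theta(s)=\frac{F_{B_{d,s}}}{\sum_{s'}F_{B_{d,s'}}},\qquad K_S=\log(84S),\qquad \zeta_q=\min\Big\{\frac{83r}{q(B)},K_S\Big\}.$$
Define $g_\theta$ and $\tilde k_j(\theta)$ by using $\pi_\theta$ in place of $\pi_q$. For $\theta\sim\nu_{q,\sigma}$, Lemma 2 and Jensen's inequality give
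$$\mathbb E_\theta\log\pi_\theta(s)\ge\log\frac{\max\{q(B_{d,s}),\,r/S\}}{q(B)+83r}\ge\log\pi_q(s)-\zeta_q .$$
For the bound with $K_S$, use the first entry of the maximum if $q(B)\ge r$ and the second otherwise.

In particular, $\mathbb E_\theta\sqrt{\pi_\theta(s)}\ge\sqrt{\pi_q(s)}\,e^{-\zeta_q/2}$. Together with Lemma 3(1), this yields
$$\mathbb E_\theta\phi(g_\theta)\le\phi(g_q)+\zeta_q,\qquad \mathbb E_\theta H^2(\pi_\theta,\pi_q)\le\zeta_q.\tag{6}$$

**Step 2. Applying Lemma 1.** Take $f_\theta=-\eta\mathbf 1_A\phi(g_\theta)$ with $\eta=1/(L+2)$. By Lemma 3(2),
$$\log\mathbb Pe^{f_\theta}\le-a\eta\tilde k_j(\theta)/2.$$
Use $\mu=\nu_{p,\sigma}$ and $\hat\nu=\nu_{\hat q,\sigma}$, whose KL divergence is $H^2(p,\hat q)/(2\sigma)$. Lemma 1 and (6) give
$$\frac a2\,\mathbb E\,\mathbb E_\theta\tilde k_j(\theta)\le\mathbb E\,\mathbb P_n\big[\mathbf 1_A(\phi(g_{\hat q})+\zeta_{\hat q})\big]+\frac{(L+2)\mathsf h}{2\sigma n}.$$
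By Lemma 3(3) and (6),
$$\frac a4\,\mathbb E\tilde k_j(\hat q)\le\mathbb E\,\mathbb P_n[\mathbf 1_A\phi(g_{\hat q})]+\frac4\alpha\Big\{\mathbb E(\mathbb P_n+\mathbb P)[\mathbf 1_A\zeta_{\hat q}]+\frac{\mathsf h}{\sigma n}\Big\}.\tag{7}$$

**Step 3. Bounding the perturbation cost.** For $q\in\mathcal Q_\delta$ we have $q(B)\ge\delta S^j$. Therefore
$$\zeta_q\le b:=\min\{83\sigma\gamma/\delta,\,K_S\}.$$
In this step take $\theta\sim\nu_{q,\sigma'}$ with $\sigma'=K_S\sigma$. Let $F'_B$ and $\epsilon'=K_Sr/\sqrt S$ be the corresponding quantities of Lemma 2. Put $I_\theta=\mathbf 1\{F_B'\le p(B)/2\}$. We claim that
$$\zeta_q\le\frac{Cr}{p(B)}+2b\,\mathbb E_\theta I_\theta.\tag{8}$$
There are three cases.

- If $q(B)\ge p(B)/8$, then $\zeta_q\le664r/p(B)$.
- If $83\epsilon'\ge p(B)/8$, then $\zeta_q\le K_S\le664K_S^2S^{-1/2}r/p(B)$, and $K_S^2S^{-1/2}\le C$.
- Otherwise $\mathbb E_\theta F_B'\le p(B)/4$, so Markov's inequality gives $\mathbb E_\theta I_\theta\ge1/2$.

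This proves (8).

For fixed $\mathcal M$, the cells $B$ partition $\mathcal S^D$ into $S^{D-j}$ sets, and $B$ is drawn with probability $p(B)$. Hence
$$\mathbb P^j[r/p(B)]\le rS^{D-j}=\sigma\gamma N.$$
Also $p(B)I_\theta\le12(\sqrt{p(B)}-\sqrt{F'_B})^2$. Sum this over the cells, and use Lemma 2 and the data processing inequality for $H^2$. We get
$$\mathbb E_\theta\mathbb P^jI_\theta\le24H^2(p,q)+CK_SS^{-1/2}\sigma\gamma N.$$

Now apply Lemma 1 to $f_\theta=\mathbf 1_AI_\theta$, with $\mu=\nu_{p,\sigma'}$ and $\hat\nu=\nu_{\hat q,\sigma'}$. Since $\log\mathbb Pe^{f_\theta}\le2a\mathbb P^jI_\theta$,
$$\mathbb E\,\mathbb E_\theta(\mathbb P_n+\mathbb P)[\mathbf 1_AI_\theta]\le Ca\mathsf h+CaK_SS^{-1/2}\sigma\gamma N+\frac{\mathsf h}{2K_S\sigma n}.$$
Insert this into (8). Use $b\le83\sigma\gamma/\delta$ for the first term and $b\le K_S$ for the other two. The result is
$$\mathbb E(\mathbb P_n+\mathbb P)[\mathbf 1_A\zeta_{\hat q}]\le C\Big(\frac{a\sigma\gamma}\delta+\frac1{\sigma n}\Big)\Delta .$$
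Substitute in (7) and choose $\sigma=\sqrt{\delta/(na\gamma)}$. ∎

**Lemma 6 (Tail Part).** *We have*
$$\mathbb E\,\mathbb P^j(g_{\hat q}-7L)_+\le28\,\mathbb E\,\mathbb P_n[W_j\psi(g_{\hat q})]+C\sqrt\alpha\,j^2R\,\Delta.$$

*Proof.* By (2), $w\sqrt{\Pr(W_j>w)}\le j\sqrt\Lambda$ for every $w$. Integrating and using (2) again gives $\mathbb EW_j^2\le w_0:=2j^2\Lambda$. Thus $\tilde W=\min(W_j,w_0)$ satisfies
$$\mathbb E\tilde W\ge\omega_j-\frac{\mathbb EW_j^2}{4w_0}\ge\frac12.$$

Fix an integer $m\ge L$. Let $\hat k(y)$ be $m^{-1}\log(\hat q(y)/q^*(y))$, rounded toward zero. For $k\in\mathbb Z^N$, put $q_k=q^*e^{mk}$ and $I_k=\mathbf 1\{g_{q_k}>5m\}$. The definition of $g_q$ does not require $q$ to be normalized. Since $|\log q_{\hat k}-\log\hat q|\le m$, we have $|g_{q_{\hat k}}-g_{\hat q}|\le2m$. Therefore
$$\mathbf 1\{g_{\hat q}>7m\}\le I_{\hat k}\le\mathbf 1\{g_{\hat q}>3m\}.$$

Give $\mathbb Z^N$ the prior $\mu(k)\propto\exp(-m\sum_y|k(y)|)$. Its normalizing constant is at most $(1+4e^{-m})^N$. Both $\hat q$ and $q^*$ are at least $\delta$, so whenever $\hat k(y)\ne0$,
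$$\big(\sqrt{\hat q(y)}-\sqrt{q^*(y)}\big)^2\ge\delta\big(e^{m|\hat k(y)|/2}-1\big)^2\ge c\,\delta e^{m/2}\,m|\hat k(y)|.$$
By (3), $H^2(p,q^*)\le2N\delta$. It follows that
$$\mathbb E[-\log\mu(\hat k)]\le Ce^{-m/2}\Delta/\delta.$$

Apply Lemma 1 with $f_k=-\tilde WI_k/w_0$ and with $\hat\nu$ the point mass at $\hat k$. Since $-1\le f_k\le0$, we have $\log\mathbb Pe^{f_k}\le-\mathbb P^jI_k/(4w_0)$. Hence
$$\frac14\,\mathbb E\,\mathbb P^j\mathbf 1\{g_{\hat q}>7m\}\le\mathbb E\,\mathbb P_n[W_j\mathbf 1\{g_{\hat q}>3m\}]+Ce^{-m/2}j^2R\Delta.$$
Sum over $m\ge L$, using
$$\sum_{m\ge L}\mathbf 1\{g>7m\}\ge\frac{(g-7L)_+}7,\qquad \sum_{m\ge L}\mathbf 1\{g>3m\}\le(g-2L)_+\le\psi(g).\qquad∎$$

**Completing the proof of Theorem 1.** At level $j$, choose $L=\lceil8\log(j+1)\rceil$. Then $1/\alpha\le e(j+1)^8$ and $\sqrt\alpha\le(j+1)^{-4}$.

Apply Lemma 5 to $A=\{W_j>w\}$ and integrate over $w>0$. By (2) and $\omega_j\ge3/4$,
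$$\mathbb E\,\mathbb P_n[W_j\phi(g_{\hat q})]\ge\frac3{16}\mathbb E\tilde k_j(\hat q)-e_j,\qquad e_j=C(j+1)^9\,2^{-(j-1)/4}\sqrt R\,\Delta.$$
Divide by $1-\alpha\in[1/2,1]$, recall that $\tilde k_j\ge0$, and add the bound from Lemma 6. This gives
$$\mathbb E\,\mathbb P_n[W_jg_{\hat q}]\ge\frac3{16}\mathbb E\tilde k_j(\hat q)+\frac1{28}\mathbb E\,\mathbb P^j(g_{\hat q}-7L)_+-2e_j-Cj^{-2}R\Delta.$$
By Lemma 3(4), the first two terms on the right add up to at least $c\,\mathbb Ek_j(\hat q)$. The error terms sum over $j\ge1$ to at most $C(\sqrt R+R)\Delta$. Proposition 1 and (1) finish the proof. ∎

### B.3 Proof of Theorem 2

Comparing $\hat q$ with $q^*$ and using (3),
$$\mathbb E\big[\mathcal L_n(u^{\hat q})-\mathcal L_n(u^p)\big]\le2N\delta+\varepsilon_{\rm opt}.$$

If $\delta=K\Lambda/n$, then $R=1/K$. We have $H^2(p,\hat q)\le\mathrm{KL}(p\|\hat q)\le\log(1/\delta)<\infty$. For a sufficiently large universal $K$, the Hellinger term in Theorem 1 can therefore be absorbed into the left side. This gives $\mathbb E\,\mathrm{KL}(p\|\hat q)\le C(N\delta+\varepsilon_{\rm opt})$.

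Otherwise $\delta=1/(2N)$ and $R=2\Lambda N/n\ge1/K$. Since $H^2\le2$, Theorem 1 gives
$$\mathbb E\,\mathrm{KL}(p\|\hat q)\le C(1+\sqrt R+R+\varepsilon_{\rm opt})\le C(R+\varepsilon_{\rm opt}).$$

The last assertions follow from Proposition 2(a) and Pinsker's inequality. ∎

## C Proof of Results in Section 3.4

### C.1 Proof of Theorem 3

**Step 1. Linearizing the estimator.** We have $v_t\le\mathbb E[J^2|t]\le Dv_t$, so $\Gamma<\infty$ is equivalent to $\mathbb EW^2<\infty$. At $\vartheta=0$, the gradient of the loss has mean zero and finite variance, and the mean Hessian is $\mathcal I$. The third derivatives are locally bounded by a multiple of $W$. The standard expansion for consistent roots of estimating equations (van der Vaart, 1998, Theorem 5.41) gives
$$\mathcal I\hat\vartheta=\mathbb P_n[W\xi]+o_P(n^{-1/2}).$$

**Step 2. Linearizing the generated law.** Let $\tilde p$ be the law obtained from $\hat p_T$ by filling the remaining masks uniformly at random. The same operation sends $p_T$ to $p$. Hence $\mathrm{TV}(p,\tilde p)\le\mathrm{TV}(p_T,\hat p_T)$.

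Let $f$ have mean zero under $p$. Let $V_f(x)$ be its average over $B(x)$, and put
$$\Delta_f(x,d,s)=V_f(x^{d\to s})-V_f(x).$$
This is the derivative of $\log\pi_q(s)$ along $q=p(1+\varepsilon f)$ at $\varepsilon=0$. By regularity, there is a fixed vector $b_f$ with $\Delta_f(X,d,Y^d)=b_f^\top\xi$.

We have $V_f(\mathsf m,\dots,\mathsf m)=0$ and $\sum_s\Delta_f=0$. Kolmogorov's equation therefore gives
$$\tilde p(f)=\int_0^T\lambda_t\sum_x\hat p_t(x)\sum_{d:\,x^d=\mathsf m}\ \sum_s\Big(\pi_t^{\hat\vartheta}(s|x,d)-\frac1S\Big)\Delta_f(x,d,s)\,dt.$$
The unmasking times have the same law for all $\vartheta$. Given these times, the laws of the revealed symbols under $\vartheta$ and under $0$ differ by $O(|\vartheta|)$ in total variation. Since $\int_0^T\lambda_tv_t\,dt\le D$, replacing $\hat p_t$ by $p_t$ and linearizing $\pi^{\hat\vartheta}$ costs $O(|\hat\vartheta|^2)$. Consequently,
$$\tilde p(f)=b_f^\top\mathcal I\hat\vartheta+O_P(n^{-1})=\mathbb P_n[W\Delta_f(X,d,Y^d)]+o_P(n^{-1/2}).$$

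**Step 3. Computing the variance.** Choose an orthonormal basis $1,\chi_1,\dots,\chi_{S-1}$ for the uniform law on $\mathcal S$. Let $f(y)=\prod_{d\in A}\chi_{i_d}(y^d)$ with $|A|=k\ge1$. Then
$$\sum_{d\in\mathcal M}\Delta_f(X,d,Y^d)=f(Y)\,\mathbf 1\{|A\cap\mathcal M|=1\}.$$
So the variables $\sqrt n\,\tilde p(f)$ converge jointly to independent centered Gaussians with variances
$$s_k=T\int_0^T\lambda_t^2\,k(1-\kappa_t)\kappa_t^{k-1}dt.$$
We have $\tilde p(y)-p(y)=N^{-1}\sum_f\tilde p(f)f(y)$ and $\sum_i\chi_i(s)^2=S-1$. Hence $\sqrt n(\tilde p(y)-p(y))$ has a centered Gaussian limit with variance
$$\frac1{N^2}\sum_{k=1}^D\binom Dk(S-1)^ks_k=\frac\Gamma N.$$
Fatou's lemma gives the lower bound $\frac N2\sqrt{2\Gamma/(\pi N)}=\sqrt{\Gamma N/(2\pi)}$.

**Step 4. The remaining claims.** Let $I=\{t:1/4\le v_t\le1/2\}\subseteq[0,T]$. On $I$ we have $\kappa_t^{D-1}\ge1/2$, and $\int_I\lambda_t\,dt=\log2$. By Cauchy–Schwarz, $\Gamma\ge c\int_I\lambda_t^2\,dt\ge c/|I|$. For the linear schedule $|I|=1/(4D)$, and for the cosine schedule $|I|\le(2D)^{-1/2}$.

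The class $\{u^q\}$, parametrized by $q-p$, is regular. In particular, orthogonality of martingale increments along a random revealing order gives $\mathbb P[W\Delta_f^2]\ge\frac34\operatorname{Var}_pf$, so $\mathcal I$ is invertible. Admissibility implies $\mathbb EW^2<\infty$. By Theorem 2, the exact minimizer is consistent, so it is interior with probability tending to one. Finally, $\mathrm{TV}(p_T,\hat q_T)\le\mathrm{TV}(p,\hat q)$ by data processing. ∎

### C.2 Proof of Proposition 3

Choose $j\in[D]$ with $\Pr(J=j)\le1/D$, and let $k=D-j+1$. Identify $\mathcal S$ with a field, and fix distinct nonzero elements $a_1,\dots,a_D$.

Let $P$ be a random polynomial of degree less than $k$. Its constant coefficient has law $\mu$, and its other coefficients are independent and uniform. Let $q_\mu$ be the law of $(P(a_1),\dots,P(a_D))$. Any $k-1$ coordinates are uniform, and any $k$ coordinates determine $P$. In particular, $\mathrm{TV}(q_\mu,q_{\mu'})=\mathrm{TV}(\mu,\mu')$.

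Take $V$ disjoint pairs of symbols. Let $\mu$ give the two symbols in each pair the masses $(1\pm\varepsilon)/(2V)$, in either order, where $0<\varepsilon\le1/2$. This defines $2^V$ distributions $q_\mu$.

If $J>j$, the posterior of a masked coordinate is uniform. If $J<j$, it is deterministic and does not depend on $\mu$. If $J=j$, its value at the observed symbol is $\mu(P(0))$. The minimizer thus depends only on the weights and the values $P(0)$ of the samples with $J=j$.

In this reduced experiment, reversing one pair changes the law of one observation by at most $C\varepsilon^2/(DV)$ in squared Hellinger distance. It changes $\mu$ by $\varepsilon/V$ in total variation. With $\varepsilon=c\min\{1,\sqrt{DV/n}\}$, the $n$-sample laws of neighboring parameters have total variation distance at most $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives an expected number of wrongly ordered pairs of at least $V/4$ for some $\mu$. The risk at this $\mu$ is at least $\varepsilon/4$. ∎

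## D Proof of Results in Section 3.5

### D.1 Proof of Theorem 4

Let
$$f_u=-\frac{\ell(u,Z)-\ell(u^p,Z)}{2T\mathsf B}\,\mathbf 1\{t\in I\}.$$
Fix $(t,X)$ with $t\in I$. Write $u_z$, $u_z^p$ and $w_z$ for the candidate, oracle and conditional rates from $X$ to $z\ne X$. Then $\sum_zw_z\le\mathsf B$ and $\mathbb E[w_z|t,X]=u_z^p$. The weighted AM–GM inequality gives
$$\prod_{z:\,w_z>0}\Big(\frac{u_z}{u_z^p}\Big)^{w_z/(2\mathsf B)}\le1+\sum_{z:\,w_z>0}\frac{w_z}{\mathsf B}\Big(\sqrt{u_z/u_z^p}-1\Big).$$
Take the conditional expectation and use $1+x\le e^x$ to obtain
$$\mathbb E[e^{f_u}|t,X]\le\exp\Big(-\frac1{2\mathsf B}\sum_z\big(\sqrt{u_z}-\sqrt{u_z^p}\big)^2\Big).$$
The exponent lies in $[-1,0]$. Hence $\log\mathbb Pe^{f_u}\le-\mathcal E_I(u)/(4T\mathsf B)$.

Let $\tilde u$ be a member of the finite subset that approximates $\hat u$. Lemma 1 with the uniform prior gives
$$\frac12\mathbb E\,\mathcal E_I(\tilde u)\le\mathbb E\big[\mathcal L_n^I(\tilde u)-\mathcal L_n^I(u^p)\big]+\frac{2\mathsf B\log\mathcal N}n.$$
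Moreover, $\mathcal L_n^I(\tilde u)\le\mathcal L_n^I(\hat u)+3\eta\mathsf B$ and $\mathcal E_I(\hat u)\le2\mathcal E_I(\tilde u)+2\eta\mathsf B$. Comparing $\hat u$ with any fixed $u\in\mathcal G$ proves the claim. ∎

### D.2 Proof of Theorem 5

Take $q^*$ as in (3), with $\delta=1/n$. For either source, the excess risk of $u^{q^*}$ is at most
$$\int_0^T\lambda_t\sum_d\mathbb E\,\mathrm{KL}\big(p(Y^d=\cdot\,|X_t)\,\big\|\,q^*(Y^d=\cdot\,|X_t)\big)\,dt,\qquad X_t\sim p_t,$$
because the loss omits only the nonnegative Bregman term with $s=X_t^d$. By the chain rule and data processing, each expected divergence is at most $\mathrm{KL}(p\|q^*)$. Thus
$$\mathcal L(u^{q^*})-\mathcal L(u^p)\le2DM_\tau N/n.\tag{9}$$

**(a)** Put $\eta=N/n$. Choose one point of $\mathcal Q_\delta$ from each grid cube of side $\eta\delta/2$ that meets it. The number of such cubes is at most $\binom{N+\lceil2/(\eta\delta)\rceil}N$, so $\log\mathcal N\le CN\log(en/N)$. Two distributions in the same cube agree within a factor $e^{\pm\eta/2}$. Their rates therefore agree within $e^{\pm\eta}$.

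Theorem 4 with $\mathsf B=DM_\tau$, together with (9) and Lemma 4, gives
$$\mathbb EH^2(p_T,\hat q_T)\le CDM_\tau N\log(en/N)/n.$$
The corruption kernel at time $T$ is a mixture that gives the identity weight $\kappa_T^D\ge3/4$. Hence
$$\mathrm{TV}(p_T,\hat q_T)\ge(2\kappa_T^D-1)\,\mathrm{TV}(p,\hat q)\ge\tfrac12\mathrm{TV}(p,\hat q),$$
which proves (a).

**(b)** For fixed $(d,s)$, the rate $u^{q^*}$ has the form $m_{d,s}/((1-t)m)$, with $1/n\le m\le1$ and $0\le m_{d,s}\le m$.

For the masked source, $m=q^*(B)$ and $m_{d,s}=q^*(B_{d,s})$. For the uniform source,
$$m=\sum_{h=0}^Dc_h(x)\Big(t+\frac{1-t}S\Big)^{D-h}\Big(\frac{1-t}S\Big)^h,$$
where $c_h(x)$ is the $q^*$-mass at Hamming distance $h$ from $x$. The formula for $m_{d,s}$ restricts this mass to $y^d=s$. The indicator identities of Section 2 compute all these masses exactly with $O(DN)$ weights.

For $z=(1-t)m\in[\tau/n,1]$, use
$$\prod_{i=0}^{k-1}\big(1+(1-z)^{2^i}\big)=\frac{1-(1-z)^{2^k}}z,\qquad k=\lceil3\log_2(n/\tau)\rceil.$$
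This computes the rate within $1/(2n)$ using $O(D^2+\log(n/\tau))$ multiplications of numbers bounded by $n/\tau$.

Multiplication on $[-M,M]^2$ can be approximated within $\varepsilon$ by a ReLU network of size and depth $O(\log(M/\varepsilon))$, with weights $O(M^2)$ (Yarotsky, 2017, Proposition 3 and its proof). Each operation amplifies earlier errors by at most $Cn/\tau$, and $D\le\log_2n$. Accuracy $\exp(-\log^C(n/\tau))$ per multiplication therefore suffices. We obtain a network that approximates $u^{q^*}$ within $1/n$. Its architecture does not depend on $p$, and it has depth at most $\log^C(n/\tau)$ and at most $N\log^C(n/\tau)$ weights.

Add $2/n$ to the output and clip. The resulting jump rates satisfy $u^{q^*}\le u\le u^{q^*}+3/n$, so $\mathcal L(u)\le\mathcal L(u^{q^*})+3DS/n$.

The inputs, widths and weights are at most $(n/\tau)^C$. By induction over the layers, the output is $\exp(\log^C(n/\tau))$-Lipschitz in the weights. Since outputs are at least $1/n$, a grid on the weights gives a cover with $\eta=1/n$ and $\log\mathcal N\le DSN\log^C(n/\tau)$. Theorem 4 with $\mathsf B=DS/\tau$ and (9) now give
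$$\mathbb E\,\mathcal E_{[0,T]}(\hat u)\le\frac{CS^2N\log^C(n/\tau)}{n\tau}.\tag{10}$$
Conclude by Lemma 4 and $\mathrm{TV}(p,p_T)\le D\tau$.

**(c)** Put $b=S\sqrt{N/n}$. We may assume $b\le1/2$, since otherwise the claim is trivial. Choose $\tau=2^{-m}\in(b/2,b]$ with $m$ an integer.

On $I_k=[1-2^{1-k},1-2^{-k})$, $1\le k\le m$, use the class from (b) with $2^{-k}$ in place of $\tau$. The minimization separates over these intervals. The proof of (10) gives
$$\mathbb E\,\mathcal E_{I_k}(\hat u)\le C2^kb^2\log^Cn.$$
Since $|I_k|=2^{-k}$, Lemma 4 yields
$$\mathbb E\,\mathrm{TV}(p,\hat p_T)\le C\big(m\sqrt D\,b+b^2/\tau\big)\log^Cn+D\tau\le Cb\log^Cn.\qquad∎$$
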